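# Semantic Caching with Reactive Conversations: A Computational Threshold at Doubled Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A semantic cache avoids calls to a large language model (LLM) by answering with stored responses. In a conversation, a stored response also affects what the user says next. Existing guarantees for choosing the cache exclude this effect. We allow arbitrary Markovian reactions and determine, up to an absolute constant, the fraction of the optimal savings that can be secured in polynomial time. The answer depends on the number of turns $T$ and on the *inflation* $\kappa$, the largest factor by which reuse can raise the probability of a conversation state. With
$$\alpha=\max\Big\{2-\kappa,\ \frac1{\kappa T}\Big\},$$
a deterministic algorithm secures the fraction $\alpha/5$, and securing $8\alpha$ is NP-hard, for every rational $\kappa\ge1$ and every $T\ge2$. Unless P = NP, a guarantee independent of conversation length therefore exists exactly when $\kappa<2$. We also show that a larger cache recovers almost all of the savings. When losses and reactions are unknown, we obtain the optimal order of approximation both from logs and online, with $\tilde O(\sqrt N)$ approximate regret over $N$ conversations.

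## 1 Introduction

LLM calls are costly, and many requests resemble ones that were already answered. A semantic cache keeps $k$ responses and serves one of them when that is cheaper than generating a new one. Liu et al. (2026) and Atalar et al. (2026a) give guarantees for choosing these responses under independent queries. Atalar et al. (2026b) extend them to conversations. Their Assumption 1 requires that the way a turn is served has no effect on later turns, and they leave its removal open.

Removing it changes the problem even when every parameter is known. Suppose a $T$-turn conversation starts in situation 0 or 1 with equal probability. A fresh response costs 1 and leaves the situation unchanged. Stored response $u_0$ answers situation 0 for free and leads to situation 1, and $u_1$ does the reverse. Replaying cache-free logs credits each response with savings $T/2$. In deployment, either one alone saves $1/2$, while the two together save $T$. The diminishing returns behind greedy cache selection are gone.

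In this example, reuse can make a situation twice as likely as it is without a cache. We show that the problem changes character exactly at this factor of two. Our contributions are:

- **Model** (Section 2): cache design in which each reuse may change the law of the rest of the conversation, with a single parameter $\kappa$ measuring the demand that reuse can create.
- **Oracle caching** (Section 3): the best polynomial-time approximation ratio is $\Theta(\max\{2-\kappa,1/(\kappa T)\})$ unless P = NP. This is our main result. A cache larger by a factor $\tilde O((\alpha\epsilon)^{-2})$ obtains a $1-\epsilon$ fraction of the optimal savings.
- **Offline learning** (Section 4): a polynomial-time algorithm whose error depends only on how well the logs cover cache-free service and the reuses of one optimal policy.
- **Online learning** (Section 5): a polynomial-time, low-switching algorithm with $\tilde O(\sqrt N)$ regret against an $\alpha/6$ fraction of the optimal savings. It does not need to know $\kappa$.

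**Related work.** Under exogeneity, savings are monotone submodular and the optimal ratio is $1-1/e$ (Nemhauser et al., 1978; Feige, 1998). The three caching papers above instead approximate the total loss, within an instance-dependent curvature factor that is not directly comparable to a ratio on savings.

Our problem amounts to choosing which actions to enable in a Markov decision process (MDP). Dolgov and Durfee (2006) show that such problems are NP-hard and solve them by integer programs over occupancy measures. Bhargav et al. (2024) prove polynomial inapproximability of actuator selection in factored MDPs. Désir et al. (2020) obtain the ratio $1/2-\epsilon$ for Markov chain assortments, where each item stops the chain at a single state. That constant is better than ours, but a cached response can act at many states and redirect the chain.

The parameter $\kappa$ is a concentrability coefficient in the sense of Munos (2003). Such coefficients usually control the propagation of estimation errors. We know of no earlier result in which one determines the approximability of action selection.

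## 2 System Model

### 2.1 Reactive LLM Serving System

**Conversations and states.** There is a set $\mathcal Z$ of $m$ conversation states, and each state $z$ has a turn $t(z)\in\{1,\dots,T\}$. A finite state set corresponds to the recurring-state regime of Atalar et al. (2026b). There is also a finite pool $\mathcal U$ of cacheable responses. At $z$, the system either invokes the LLM (action $0$) or reuses a cached item $u$ that a known mask declares compatible with $z$.

**Losses and reactions.** Action $a$ at $z$ produces a loss in $[0,1]$ and a next state, whose joint law depends only on $(z,a)$. The mean loss $\ell(z,a)$ is the serving cost $c(z)$ for $a=0$ and the reuse loss $\rho(z,u)$ for $a=u$. The next state has an arbitrary sub-probability law $P(\cdot\mid z,a)$ on states of later turns. With the remaining probability no further state is reached.

Transitions may skip turns. Turns at which the system bypasses the cache are charged to the preceding action. Every conversation begins at a dummy state $z_0\notin\mathcal Z$ of turn 0, with zero loss and only action $0$.

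**Inflation.** A policy $\pi$ may be randomized and history-dependent. Let $d^\pi(z)$ be the probability that it visits $z$, and let $\mu(z)$ be this probability when only the LLM is used. An instance has *inflation at most* $\kappa\ge1$ if
$$d^\pi(z)\le\kappa\,\mu(z)\qquad\text{for all policies }\pi\text{ and all }z\in\mathcal Z. \tag{1}$$
The least such $\kappa$ is computable by $m$ dynamic programs.

Exogenous conversations have $\kappa=1$. So do conversations in which a bad reuse makes the user leave, or suspends caching until the dialogue rejoins the course it would have taken. In these cases reuse only deletes states from the cache-free trajectory, although its effect on the loss can be large. If $P(\cdot\mid z,u)\le(1+\eta)P(\cdot\mid z,0)$ everywhere, then $\kappa\le(1+\eta)^{T-1}$.

### 2.2 Reactive Semantic Caching

Let $\mathcal L(\pi)$ be the expected loss of a conversation, and let $\mathcal L_0=\mu\cdot c$ be the loss without a cache. The *savings* of $\pi$ are $F(\pi)=\mathcal L_0-\mathcal L(\pi)$. For a cache $\mathcal M\subseteq\mathcal U$, let $F(\mathcal M)\ge0$ be the largest savings of a policy that reuses only items of $\mathcal M$. Dynamic programming computes this value and an optimal policy. For a budget $1\le k\le|\mathcal U|$, the cache design problem is
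$$F^*=\max_{|\mathcal M|\le k}F(\mathcal M).$$
We fix an optimal cache $\mathcal M^*$ and an optimal deterministic Markov policy $\pi^*$ for it. Throughout, $\alpha=\max\{2-\kappa,1/(\kappa T)\}$.

## 3 Oracle Caching with Known Parameters

We describe a policy by its departures from cache-free service. Let $G(y\mid z,a)$ be the probability of later visiting $y$ when $a$ is taken at $z$ and the LLM is used afterwards. Define the *displacement* and the *gain* of a reuse by
$$D(y;z,u)=G(y\mid z,u)-G(y\mid z,0),$$
$$g(z,u)=c(z)-\rho(z,u)-\sum_yD(y;z,u)c(y).$$
The gain is a difference of two expected remaining losses, so $|g|\le T$. We view $D$ as a matrix with rows $y\in\mathcal Z$ and write $D=D^+-D^-$ for its entrywise positive and negative parts.

A *plan* is a vector $x\ge0$ indexed by compatible pairs $(z,u)$. Put $(Sx)(z)=\sum_ux(z,u)$, and say that $x$ *uses* $z$ if $(Sx)(z)>0$. Let $x_u$ be the plan that keeps only the coordinates of item $u$. A policy *realizes* $x$ if, for every pair, it visits $z$ and reuses $u$ there with probability $x(z,u)$. Let $x^*$ be the plan realized by $\pi^*$.

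The first lemma is a form of the performance difference identity (Kakade and Langford, 2002).

**Lemma 3.1 (Realizable plans).** *If $\pi$ realizes $x$, then $d^\pi=\mu+Dx$ and $F(\pi)=g\cdot x$. Conversely, suppose $(Sx)(z)\le(\mu+Dx)(z)$ at every state that $x$ uses. Then $x$ is realized by the policy that reuses $u$ at such states with probability $x(z,u)/(\mu+Dx)(z)$ and otherwise invokes the LLM.*

Call a plan *robust* if $(S+D^-)x\le\mu$. A robust plan is charged for all traffic that it serves or diverts, and it receives no credit for traffic that it creates. By Lemma 3.1, it remains realizable when any of its coordinates are reduced. The following lemma is the source of the threshold.

**Lemma 3.2 (Doubling lemma).** *Under (1), if $x$ is realizable then $\alpha x$ is robust. Moreover, $\alpha D^+x\le2\mu$.*

Informally, a plan can exceed the cache-free traffic only by feeding on traffic created by its own reuses. One unit of robust load creates at most $\kappa-1$ units of new traffic. The series $1+(\kappa-1)+(\kappa-1)^2+\cdots$ converges exactly when $\kappa<2$.

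Robustness is a packing constraint, so we can use rounding with alterations (Bansal et al., 2012; Chekuri et al., 2014). We state the algorithm for general inputs because the learning algorithms also call it.

> **Algorithm 1: Robust Rounding**$(B,b,w)$
>
> **Input:** a matrix $B\ge0$ shaped like $D$, capacities $b\ge0$, weights $w$.
>
> 1. Maximize $w\cdot x$ over $x\ge0$ and $\theta\in[0,1]^{\mathcal U}$ subject to
> $$\textstyle\sum_u\theta_u\le k,\qquad (S+B)x\le b,\qquad (S+B)x_u\le\theta_ub\quad\text{for all }u. \tag{2}$$
> 2. Fill $k$ slots independently. Slot $i$ receives item $u$ and plan $\xi_i=x_u/\theta_u$ with probability $\theta_u/k$. Otherwise it stays empty and $\xi_i=0$.
> 3. Form $\frac14\sum_i\xi_i$. Simultaneously delete its coordinates at every state $z$ with $\sum_i((S+B)\xi_i)(z)>4b(z)$.
> 4. Return the chosen items $\mathcal M$ and the remaining plan $\tilde x$.

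**Lemma 3.3 (Rounding).** *Step 2 can be derandomized in polynomial time so that:*

1. *$w\cdot\tilde x$ is at least one fifth of the optimum of (2);*
2. *$((S+B)\tilde x)(z)\le b(z)$ at every state that $\tilde x$ uses;*
3. *$w\ge0$ on the support of $\tilde x$.*

From now on, Algorithm 1 means this deterministic version.

**Theorem 3.4 (Approximation guarantee).** *Under (1), Robust Rounding$(D^-,\mu,g)$ returns a cache of at most $k$ items with*
$$F(\mathcal M)\ge\frac\alpha5F^*.$$

The algorithm does not use $\kappa$, and the proof needs (1) only for policies that reuse items of $\mathcal M^*$. The dependence on both parameters is optimal.

**Theorem 3.5 (Matching hardness).** *Fix a rational $\kappa\ge1$, an integer $T\ge2$ and a constant $C\ge1$. Unless P = NP, no polynomial-time algorithm returns, on every instance with $T$ turns and inflation at most $\kappa$, a cache of at most $Ck$ items with*
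$$F(\mathcal M)\ge8\alpha C\,F^*.$$
*For $\kappa<2$, the factor $8\alpha$ can be replaced by any number greater than $(2-\kappa)/(1-(\kappa-1)^{T-1})$.*

Take $C=1$. For $\kappa<2$ and unrestricted $T$, the best ratio lies between $(2-\kappa)/5$ and $2-\kappa$. At $\kappa=2$ it is $\Theta(1/T)$. With unrestricted inflation, no constant ratio is possible even for two turns.

Theorem 3.5 also shows that near-optimal savings require enlarging the cache by a factor $\Omega(1/\alpha)$. A factor polynomial in $1/\alpha$, times a logarithm, is enough.

**Theorem 3.6 (Larger caches).** *Under (1), for $\epsilon\in(0,1)$ let $C=\lceil88(\alpha\epsilon)^{-2}\ln(6mk/(\alpha\epsilon))\rceil$. A randomized algorithm, polynomial in the input size and $C$, returns at most $Ck$ items with $\mathbb EF(\mathcal M)\ge(1-\epsilon)F^*$.*

Appendix A contains the proofs.

## 4 Offline Learning with Unknown Parameters

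Now $\ell$ and $P$ are unknown. We have logs of $N$ conversations served by arbitrary, possibly adaptive, policies. A *record* of $(z,a)$ contains the realized loss and the next state. Whether a step is recorded is decided before its outcome is drawn.

Let $n(z,a)$ count the records, and let $K=O(m|\mathcal U|)$ be the number of state-action pairs, including $(z_0,0)$. For $\delta\in(0,1)$, define the widths
$$\varepsilon(z,a)=\min\big\{1,\sqrt{\Lambda/n(z,a)}\big\},\qquad\Lambda=m+\ln(4KN/\delta).$$
Hats denote the empirical model, with $\hat\ell=0$ and $\hat P=0$ at pairs without records. Put
$$\hat W(z,a)=\varepsilon(z,a)+\sum_y\hat G(y\mid z,a)\,\varepsilon(y,0),$$
$$e_0=\hat W(z_0,0),\qquad e(z,u)=\hat W(z,u)+\hat W(z,0).$$
Let $W$ be defined like $\hat W$ with $G$ in place of $\hat G$, and let $W_0=W(z_0,0)$. This is the expected total width of a cache-free conversation.

Theorem 3.4 cannot simply be applied to the empirical model. One poorly sampled state can make the empirical inflation infinite even when $\kappa=1$. We instead relax (2) so that it contains the true robust plans, and then repair the result.

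> **Algorithm 2: Planning from Records**$(w)$
>
> 1. Set $B(y;z,u)=[\hat D^-(y;z,u)-e(z,u)]_+$ and $b(y)=\hat\mu(y)+e_0$.
> 2. Let $(\mathcal M,x)$ be the output of Robust Rounding$(B,b,w)$. Set $\Delta=e_0+e\cdot x$.
> 3. At each $z$, scale $x(z,\cdot)$ down to total mass $[(Sx)(z)-\Delta]_+$. Call the result $x'$.
> 4. Return $\mathcal M$ and the policy $\hat\pi$ that realizes $x'$ in the empirical model.

**Lemma 4.1 (Planning with estimates).** *Step 4 is always well defined. With probability at least $1-\delta$, simultaneously at all times during data collection and for all $w$,*
$$|\hat g-g|\le2Te,\qquad w\cdot x\ge\frac\alpha5\,w\cdot x^*,\qquad F(\hat\pi)\ge\hat g\cdot x-5mT\Delta.$$

Offline we use pessimistic weights, in the spirit of Jin et al. (2021).

**Theorem 4.2 (Suboptimality).** *Under (1), Algorithm 2 with $w=\hat g-5mTe$ satisfies, with probability at least $1-\delta$,*
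$$\frac\alpha5F^*-F(\hat\pi)\le22mT^3W_0+3\alpha mT^2\sum_{z,u}x^*(z,u)\,\varepsilon(z,u).$$

For example, suppose that $n(z,0)+\Lambda\ge\nu N\mu(z)$ and $n(z,u)+\Lambda\ge\nu Nx^*(z,u)$ everywhere, with $\mu(z_0)=1$. Since $\varepsilon\le\sqrt{2\Lambda/(n+\Lambda)}$, Cauchy–Schwarz bounds the right side by $\tilde O(m^2T^{7/2}/\sqrt{\nu N})$.

## 5 Online Learning with Unknown Parameters

### 5.1 Online Learning Setup

The system starts without records and serves $N\ge2$ conversations in sequence. Each step is recorded independently with probability $\zeta\in(0,1]$, which models a judge run on a sample. Inserting an item into the cache costs at most 1. With $L_j$ the loss of conversation $j$ and $I_N$ the number of insertions, define
$$\mathrm{Reg}(N)=\mathbb E\Big[\sum_{j=1}^NL_j+I_N\Big]-N\Big(\mathcal L_0-\frac\alpha6F^*\Big).$$

### 5.2 Algorithm Design

An optimistic plan may rely on reuses that its own policy never reaches, so following that policy need not correct the plan. The packing constraints give a remedy: the plan fits inside the estimated cache-free traffic. Its reuses can therefore be tested one at a time in otherwise cache-free conversations. Each has nonnegative optimistic gain, so a test loses at most its estimation error relative to cache-free service.

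> **Algorithm 3: Online Reactive Caching with Low Switching**
>
> Run Algorithm 2 with $\delta=1/N$ and $w=\hat g+2Te$. Rerun it between conversations whenever, since the last run, a zero count has become positive or a positive count has doubled. Serve each conversation as follows.
>
> - With probability $5/6$, follow $\hat\pi$.
> - With probability $1/12$, use only the LLM.
> - With probability $1/12$, *probe*. Draw $t$ uniformly from $\{1,\dots,T\}$. At a state $z$ of turn $t$, reuse $u$ with probability $x(z,u)/b(z)$. In all other cases use the LLM.

### 5.3 Theoretical Results

**Theorem 5.1 (Regret).** *Under (1), Algorithm 3 runs in polynomial time, changes its cache $O(K\log N)$ times, and satisfies*
$$\mathrm{Reg}(N)=O\Big(m^2T^3\sqrt{\Lambda KTN/\zeta}+kK\log N\Big).$$

We have not optimized the powers of $m$ and $T$.

The benchmark is optimal up to a constant. Suppose a polynomial-time learner had regret $\mathrm{poly}(m,|\mathcal U|)\,N^{1-\Omega(1)}$ against $9\alpha F^*$. Simulate it for polynomially many conversations on the satisfiable instances of Theorem 3.5, where $F^*$ is bounded below by a constant. With constant probability it would use a cache with $F(\mathcal M)\ge8\alpha F^*$. Savings can be computed exactly, so this would give NP = RP.

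## 6 Conclusion

When users react to cached responses, the demand that reuse can create determines how well a cache can be chosen. Below doubling, a constant fraction of the optimal savings is computable and learnable at any conversation length. From doubling onward, the best fraction is of order $1/(\kappa T)$.

Our results assume a finite Markov summary of the conversation and a finite response pool. The value of $\kappa$ depends on that summary, and we have not measured it on real workloads. The exact constants, the optimal cache enlargement and reuse from a session buffer remain open.

## A Proofs for Section 3

A conversation that visits $y$ visits at most $T-1$ states of $\mathcal Z$ before it. Hence
$$\sum_{z\in\mathcal Z}\mu(z)G(y\mid z,0)\le(T-1)\mu(y). \tag{3}$$

### A.1 Proof of Lemma 3.1

Let $\pi_t$ follow $\pi$ through turn $t$ and use the LLM afterwards. The policies $\pi_t$ and $\pi_{t-1}$ differ only when $\pi$ reuses at turn $t$, so
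$$d^{\pi_t}-d^{\pi_{t-1}}=\sum_{z:\,t(z)=t}\ \sum_ux(z,u)D(\cdot\,;z,u).$$
Summing over $t$ gives $d^\pi=\mu+Dx$. Therefore
$$\mathcal L(\pi)=c\cdot(d^\pi-Sx)+\rho\cdot x=\mathcal L_0-g\cdot x.$$

For the converse, the stated probabilities sum to at most 1 at each state. Suppose the policy realizes $x$ on turns before $t$. For $t(z)=t$, the quantity $(Dx)(z)$ involves only those turns, so the first part gives $d^\pi(z)=(\mu+Dx)(z)$. Thus the policy realizes $x$ on turn $t$ as well, and induction completes the proof. ∎

### A.2 Proof of Lemma 3.2

Assume $x\ne0$, and let $\lambda>0$ be the least number with $(S+D^-)x\le\lambda\mu$. We have $Sx\le d^\pi\le\kappa\mu$ and $D^-(y;z,u)\le G(y\mid z,0)$. By (3), $D^-x\le\kappa(T-1)\mu$. So $\lambda$ exists and $\lambda\le\kappa T$.

Fix $y$. Let $x'$ keep the coordinates of $x/\lambda$ at which $D(y;\cdot)>0$ and set the others to zero. Since $x/\lambda$ is robust, $x'$ is realizable. Applying (1) to the policy that realizes $x'$ gives
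$$(D^+x)(y)=\lambda\,(Dx')(y)\le\lambda(\kappa-1)\mu(y).$$
This holds for every $y$. Since $x$ itself is realizable, $Sx\le\mu+D^+x-D^-x$ at every state. Hence
$$(S+D^-)x\le\big(1+\lambda(\kappa-1)\big)\mu.$$
Minimality of $\lambda$ yields $\lambda(2-\kappa)\le1$. Together with $\lambda\le\kappa T$, this gives $\alpha\lambda\le1$, so $\alpha x$ is robust.

Finally, $\alpha\kappa\le1$, and therefore $\alpha D^+x=\alpha Dx+\alpha D^-x\le\alpha(\kappa-1)\mu+\mu\le2\mu$. ∎

### A.3 Proofs of Lemma 3.3 and Theorem 3.4

An optimal solution of (2) vanishes where $w<0$, because lowering a coordinate preserves feasibility. This gives claim 3. Claim 2 follows from Step 3 and the nonnegativity of $S+B$.

For claim 1, ignore states with $b(z)=0$, since no feasible plan uses them. Put
$$X_i(z)=\frac{((S+B)\xi_i)(z)}{b(z)},\qquad Y_i(z)=\sum_{j\ne i}X_j(z),\qquad w_i(z)=\sum_uw(z,u)\xi_i(z,u)\ge0.$$
The last constraint of (2) gives $0\le X_i\le1$. Since $\mathbb E\xi_i=x/k$, the middle constraint gives $\mathbb EX_i\le1/k$. If $z$ is deleted, then $Y_i(z)>3$ for every $i$. Consequently,
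$$w\cdot\tilde x\ \ge\ \Phi:=\frac14\sum_{i,z}w_i(z)\Big[1-\frac4{25}\Big(Y_i(z)-\frac12\Big)^2\Big],$$
because the bracket is always at most 1 and is negative at deleted states.

The variable $Y_i(z)$ is independent of slot $i$. It has some mean $\nu\le1$, and its variance is at most $\sum_{j\ne i}\mathbb EX_j(z)^2\le\nu$. Thus
$$\mathbb E\big(Y_i(z)-\tfrac12\big)^2\le\nu+\big(\nu-\tfrac12\big)^2=\nu^2+\tfrac14\le\tfrac54.$$
It follows that $\mathbb E\Phi\ge\frac14\cdot\frac45\,w\cdot x=\frac15\,w\cdot x$.

Given the contents of any set of slots, the conditional expectation of $\Phi$ is computable from first and second moments of the remaining independent slots. Fill the slots one at a time, each time maximizing this conditional expectation. The final value of $\Phi$ is at least $\frac15w\cdot x$, which proves Lemma 3.3.

For Theorem 3.4, Lemma 3.2 shows that $\alpha x^*$, with $\theta$ the indicator of $\mathcal M^*$, is feasible in (2). Its value is $\alpha F^*$. At each state used by the output, $S\tilde x\le\mu-D^-\tilde x\le\mu+D\tilde x$. By Lemma 3.1, $F(\mathcal M)\ge g\cdot\tilde x\ge\alpha F^*/5$. ∎

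### A.4 Proof of Theorem 3.5

A *Label Cover* instance consists of a distribution on pairs $(v,r)\in V\times R$ and maps $\varphi_{vr}:\Sigma\to\Sigma'$. Its value is the largest probability, over labelings of $V$ by $\Sigma$ and of $R$ by $\Sigma'$, that $\varphi_{vr}$ maps the label of $v$ to the label of $r$. We use two published results.

- **PCP theorem** (Arora et al., 1998). For some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable 3CNF formulas, with three distinct variables per clause, from those in which every assignment violates an $\epsilon_0$ fraction of the clauses.
- **Parallel repetition** (Raz, 1998). If a game has value at most $1-\epsilon$, its $h$-fold product has value at most $2^{-c'h}$, where $c'>0$ depends only on $\epsilon$ and the alphabet sizes.

**Lemma A.1.** *For every rational $\eta\in(0,1)$ there are constant alphabets for which it is NP-hard to distinguish value 1 from value at most $\eta$, on instances where $v$ is uniform and*
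$$\operatorname{Var}\big(\mathbb E[f(v)\mid r]\big)\le\eta\operatorname{Var}f(v)\qquad\text{for all }f:V\to\mathbb R. \tag{4}$$

*Proof.* We use blank questions, an idea of Feige and Kilian (2000). Let $v$ be a uniform clause, labeled by one of its satisfying assignments. With probability $\eta$, let $r$ be a random variable of the clause, with restriction as the map. Otherwise $r$ is a blank symbol and the map is a fixed constant. The value is 1 for satisfiable formulas and at most $1-\eta\epsilon_0/3$ in the other case. A constant number of parallel repetitions lowers the latter to $\eta$.

In the product game, $r$ is generated from the set $I$ of non-blank coordinates and the clauses $v_I$. Let $f=\sum_Jf_J$ be the Efron–Stein decomposition. By Jensen's inequality,
$$\operatorname{Var}\big(\mathbb E[f\mid r]\big)\le\mathbb E_I\operatorname{Var}\big(\mathbb E[f\mid v_I]\big)=\sum_{J\ne\emptyset}\eta^{|J|}\,\mathbb Ef_J^2\le\eta\operatorname{Var}f.\qquad∎$$

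**Parameters.** If $\kappa<2$, set $q=1$ and $\beta=\kappa-1$. Otherwise set $q=\lfloor\kappa/2\rfloor$ and $\beta=1$. In both cases $q(1+\beta)\le\kappa$. Let $\sigma=1+\beta+\dots+\beta^{T-2}$. We claim that
$$\frac1{q\sigma}<8\alpha. \tag{5}$$
For $\kappa\ge2$, this follows from $q>\kappa/4$ and $\sigma\ge T/2$. For $\kappa<2$, use $\beta^{T-1}\le\exp(-(2-\kappa)(T-1))$ and $\kappa T\le4(T-1)$ to get
$$\sigma\ge0.63\min\Big\{T-1,\frac1{2-\kappa}\Big\}\ge\frac{0.63}{4\alpha}.$$

Fix $\delta\in(0,1)$ and put $C'=(1+\delta)C$. Choose a rational $p\in(0,1/q]$ with $2\sigma pC'^2\le\delta$. Then choose $L$ large and $\eta$ small enough that
$$\omega:=3q\big(C'/L+2\eta L^2\big)\qquad\text{satisfies}\qquad\sqrt\omega+2\sigma\omega\le\delta p.$$
Take an instance from Lemma A.1. We may assume $|V|\ge q/\delta$, since smaller instances can be solved by enumerating the labelings of $V$.

**Construction.** The pool contains an item $(v,\tau)$ for each $v\in V$ and $\tau\in\Sigma$, together with $q$ *steering items*. The budget is $k=|V|+q$. We color labels at random, in the manner of the partition systems of Feige (1998).

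The first state is $(r,\chi)$. Here $r$ has its Label Cover marginal. The coloring $\chi:\Sigma'\to\{0,\dots,q\}$ independently gives each label each nonzero color with probability $p$.

At this state only the LLM and the steering items are available, all with loss $1/T$. The LLM selects $j\in\{1,\dots,q\}$ uniformly, and steering item $j$ selects $j$. Then $v_0,v_1$ are drawn independently from the law of $v$ given $r$, and a side $i\in\{0,1\}$ is drawn uniformly.

The remaining states are $(r,\chi,j,v_0,v_1,i,t)$ for $t=2,\dots,T$, starting at $t=2$. At such a state:

- The LLM has loss $1/T$ and advances $t$ without changing the side.
- The compatible items are those $(v_i,\tau)$ with $\chi(\varphi_{v_ir}(\tau))=j$.
- A reuse flips the side and advances $t$ with probability $\beta$. Otherwise the remaining turns bypass the cache and no further state is reached. Its mean loss is $(1-\beta)(T-t)/T$.

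Conversations end after turn $T$. Steering has gain 0 and every other reuse has gain $1/T$. So $T\cdot F(\pi)$ is the expected number of non-steering reuses. The instance has polynomial size because the alphabets are constant.

**Inflation.** The law of the first state does not depend on the policy. Given $(r,\chi,v_0,v_1)$, cache-free service reaches each $(j,i,t)$ with probability $1/(2q)$. To reach side $i$, any policy must start there, or start on the other side and survive a flip. This has probability at most $(1+\beta)/2$. The inflation is therefore at most $q(1+\beta)\le\kappa$.

**Completeness.** Suppose the value is 1. Cache the steering items and a satisfying label for each $v$. With probability $qp$, the label of $r$ has a nonzero color $j$. In that case steer to $j$. Both sides then have a compatible cached item, and reusing whenever possible yields $\sigma$ reuses in expectation. Thus
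$$TF^*\ge q\sigma p. \tag{6}$$

**Soundness.** Suppose the value is at most $\eta$, and let $|\mathcal M|\le Ck$. Let $h(v)$ count the cached labels of $v$, so that $\mathbb Eh(v)\le C'$. Let $I_j(v)$ indicate that one of these labels projects to color $j$, and put $Y_j=\mathbb E[I_j(v)\mid r,\chi]$.

If only one side has a compatible cached item, there is at most one reuse, and it requires starting on that side. If both sides have one, there are at most $\sigma$ reuses in expectation. The expected number of reuses given $(r,\chi,j,v_0,v_1)$ is thus at most
$$\tfrac12I_j(v_0)+\tfrac12I_j(v_1)+\sigma I_j(v_0)I_j(v_1).$$
Since $j$ is selected before $v_0$ and $v_1$ are drawn,
$$TF(\mathcal M)\le\mathbb E\max_j\big(Y_j+\sigma Y_j^2\big). \tag{7}$$

Call $v$ *light* if $h(v)\le L$. Let $f=h\mathbf 1_{\text{light}}$ and $Y_j'=\mathbb E[I_j\mathbf 1_{\text{light}}\mid r,\chi]$. A union bound gives $\mathbb E[Y_j'\mid r]\le p\,\mathbb E[f\mid r]$. Hence $Y_j\le pC'+Z_j$, where
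$$Z_j=\Pr[h(v)>L\mid r]+p\,\big|\mathbb E[f\mid r]-\mathbb Ef\big|+\big|Y_j'-\mathbb E[Y_j'\mid r]\big|.$$
The first term has second moment at most $C'/L$, by Markov's inequality. The second has second moment at most $\eta L^2$, by (4).

For the third, fix $r$. The indicators $I_j(v)$ and $I_j(v')$ are independent unless the cached labels of $v$ and $v'$ have a common projection. So the second moment of the third term is at most the probability that two independent neighbors $v,v'$ of a random $r$ are both light and have a common projection.

This probability is at most $\eta L^2$. To see this, label each $v$ by a random cached label. Label each $r$ by drawing a neighbor $v'$ and projecting a random cached label of $v'$. Use arbitrary labels where none is cached. On the event in question this labeling succeeds with probability at least $1/L^2$, while its overall success probability is at most $\eta$.

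It follows that $\mathbb E\max_jZ_j^2\le\omega$. By (7),
$$TF(\mathcal M)\le pC'+\sqrt\omega+2\sigma\big(p^2C'^2+\omega\big)\le(1+3\delta)Cp. \tag{8}$$

Since $F(\mathcal M)$ is computable, (6) and (8) show that any ratio above $(1+3\delta)C/(q\sigma)$ would decide the Label Cover instance. As $\delta$ is arbitrary, (5) gives the first claim. For $\kappa<2$, we have $1/(q\sigma)=(2-\kappa)/(1-(\kappa-1)^{T-1})$, which gives the second. ∎

### A.5 Proof of Theorem 3.6

Solve (2) with $B=D^++D^-$, $b=3\mu/\alpha$ and $w=g$, adding the constraint $(S-D)x\le\mu$. By Lemma 3.2, $x^*$ is feasible, so the solution satisfies $g\cdot x\ge F^*$.

Fill $Ck$ slots independently, each with the distribution of Step 2, and cache their items. Put $\tilde x=C^{-1}\sum_i\xi_i$, so that $\mathbb E\tilde x=x$. Let $\delta=\epsilon/2$.

States with $\mu(z)=0$ are not used. For any other $z$, let $X_i=((S-D)\xi_i)(z)/(C\mu(z))$. The constraints give
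$$|X_i|\le\frac3{C\alpha},\qquad\sum_i\mathbb E|X_i|\le\frac3\alpha,\qquad\sum_i\mathbb EX_i\le1.$$
The total variance is therefore at most $9/(C\alpha^2)$. Bernstein's inequality yields
$$\Pr\Big[\sum_iX_i>1+\delta\Big]\le\exp(-C\alpha^2\delta^2/22).$$
By a union bound and Lemma 3.1, the plan $\tilde x/(1+\delta)$ is realizable outside an event of probability $\alpha\delta/(3k)$.

Each $\alpha\xi_i/3$ is a robust plan on at most one item, so $g\cdot\xi_i\le3F^*/\alpha$. Thus $g\cdot\tilde x\le3kF^*/\alpha$ always, and the exceptional event contributes at most $\delta F^*$ to $\mathbb E[g\cdot\tilde x]$. Since $F(\mathcal M)\ge0$ on that event,
$$\mathbb EF(\mathcal M)\ge\frac{1-\delta}{1+\delta}F^*\ge(1-\epsilon)F^*.\qquad∎$$

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

**Concentration.** The records of each pair can be generated in advance as an i.i.d. sequence, of which at most $N$ terms are read. Apply Hoeffding's inequality with a union bound over pairs, counts and subsets $Y\subseteq\mathcal Z$. With probability at least $1-\delta$, at all times,
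$$|\hat\ell(z,a)-\ell(z,a)|\le\varepsilon(z,a),\qquad|\hat P(Y\mid z,a)-P(Y\mid z,a)|\le\varepsilon(z,a).$$
We work on this event. It implies $|(\hat P-P)f(z,a)|\le R\,\varepsilon(z,a)$ for every $f:\mathcal Z\to[0,R]$.

**Simulation.** Fix a Markov policy, a starting pair, and nonnegative step costs whose sum along any trajectory is at most $R$. Exchange the two kernels one step at a time, as in the simulation lemma of Kearns and Singh (2002). The expected total costs in the two models then differ by at most $R$ times the expected total width of the visited pairs. That expectation may be taken in either model.

Using the indicator of $y$ as the cost gives $|\hat G(y\mid z,a)-G(y\mid z,a)|\le\hat W(z,a)$. Using the widths $\varepsilon(y,0)$, $y\in\mathcal Z$, as costs gives $|\hat W-W|\le TW$. Hence
$$|\hat\mu-\mu|\le e_0,\qquad|\hat D(y;z,u)-D(y;z,u)|\le e(z,u),\qquad\hat W\le2TW. \tag{9}$$
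Next use $\ell$ as the cost and add the error of $\hat\ell$. The true and empirical expected losses differ by at most $2T$ times the expected total width in the empirical model. In particular, $|\hat g-g|\le2Te$.

**Comparator.** By (9), $B\le D^-$ and $b\ge\mu$. So $\alpha x^*$ is feasible in (2), and Lemma 3.3 gives $w\cdot x\ge\frac\alpha5w\cdot x^*$.

**Repair.** At a state used by $x'$, Lemma 3.3 gives
$$Sx'+\hat D^-x'\le Sx-\Delta+Bx+e\cdot x\le b-e_0=\hat\mu.$$
This inequality does not need the concentration event, so $x'$ is always realizable in the empirical model. Trimming removes mass at most $m\Delta$. The empirical savings of $\hat\pi$ are therefore at least $\hat g\cdot x-mT\Delta$.

In the empirical model, $\hat\pi$ has visit probabilities
$$\hat\mu+\hat Dx'\le\hat\mu+\sum_{z,u}x'(z,u)\hat G(\cdot\mid z,u).$$
Its expected total width is thus at most $e_0+\sum x'(z,u)\hat W(z,u)\le\Delta$. For cache-free service the expected total width is $e_0\le\Delta$. Passing to the true model changes each of the two losses by at most $2T\Delta$. Hence
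$$F(\hat\pi)\ge\hat g\cdot x-(m+4)T\Delta\ge\hat g\cdot x-5mT\Delta.\qquad∎$$

### B.2 Proof of Theorem 4.2

Here $w\ge g-7mTe$, so Lemma 4.1 gives
$$F(\hat\pi)\ge w\cdot x-5mTe_0\ge\frac\alpha5F^*-\frac75mT\alpha\,e\cdot x^*-5mTe_0. \tag{10}$$
By (3),
$$\sum_{z\in\mathcal Z}\mu(z)W(z,0)\le TW_0. \tag{11}$$
Also, $W(z,u)\le\varepsilon(z,u)+W(z,0)+\sum_yD^+(y;z,u)\varepsilon(y,0)$. Lemma 3.2 gives $\alpha Sx^*\le\mu$ and $\alpha D^+x^*\le2\mu$. With (9) and (11), we obtain
$$\alpha\,e\cdot x^*\le2T\Big[\alpha\sum_{z,u}x^*(z,u)\varepsilon(z,u)+(2T+2)W_0\Big],\qquad e_0\le2TW_0.$$
Substituting into (10) proves the theorem. ∎

## C Proofs for Section 5

We prove Theorem 5.1. Condition on the history before a conversation, and suppose the concentration bounds of Appendix B.1 hold for the estimates in use.

**Step 1: savings in one conversation.** Here $g\le w\le g+4Te$. By Lemma 4.1,
$$F(\hat\pi)\ge w\cdot x-2T\Delta-5mT\Delta\ge\frac\alpha5F^*-7mT\Delta.$$
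The probe is well defined because $Sx\le b$ and $b>0$. It realizes the plan
$$x^{\mathrm p}(z,u)=\frac{\mu(z)}{T\,b(z)}\,x(z,u)\le x(z,u).$$
Since $w\ge0$ on the support of $x$, its savings are at least $-4T\,e\cdot x^{\mathrm p}\ge-4T\Delta$. Cache-free service saves 0. The expected savings of the conversation are therefore at least
$$\frac\alpha6F^*-7mT\Delta. \tag{12}$$

**Step 2: exploration controls $\Delta$.** Let $\mathcal E$ be the expected total width of the pairs that this conversation visits. Put $W_{\mathrm p}=\sum x^{\mathrm p}(z,u)W(z,u)$. A probe reuses at most once and then uses the LLM, so $\mathcal E\ge(W_0+W_{\mathrm p})/12$.

Split $x=Tx^{\mathrm p}+x^{\mathrm r}$, where $x^{\mathrm r}(z,u)=(1-\mu(z)/b(z))\,x(z,u)\ge0$. We have $T\,Sx^{\mathrm p}\le\mu$, so (9) and (11) give
$$T\,e\cdot x^{\mathrm p}\le2T^2(W_{\mathrm p}+W_0).$$
The total mass of $x^{\mathrm r}$ is at most $\sum_z(b(z)-\mu(z))\le2me_0\le4mTW_0$, and $e\le2T$ everywhere. Consequently,
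$$\Delta\le2TW_0+2T^2(W_{\mathrm p}+W_0)+8mT^2W_0\le144\,mT^2\mathcal E. \tag{13}$$

**Step 3: summing the widths.** We use the count-doubling argument of Jaksch et al. (2010). A pair is visited at most once per conversation. By the update rule, a visit to a pair with $n$ earlier records has width at most $\sqrt{2\Lambda/\max\{n,1\}}$.

Let $n_N(z,a)$ be the final counts. Their sum has mean at most $\zeta(T+1)N$. Each visit is recorded independently with probability $\zeta$, so Cauchy–Schwarz and Jensen's inequality give
$$\mathbb E\sum_{j=1}^N\mathcal E_j\le\frac1\zeta\,\mathbb E\sum_{z,a}3\sqrt{2\Lambda\,n_N(z,a)}\le3\sqrt{2\Lambda K(T+1)N/\zeta}. \tag{14}$$

**Step 4: remaining terms.** For each conversation, the concentration bounds fail with probability at most $1/N$, and its regret is then at most $2T$. These failures contribute $O(T)$ in total.

Each pair triggers at most $1+\log_2N$ updates. There are thus $O(K\log N)$ cache changes, and $I_N=O(kK\log N)$. Each update consists of dynamic programs, one linear program and the rounding of Lemma 3.3, so it takes polynomial time. Combining these facts with (12)–(14) proves the theorem. ∎
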